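\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tD}{\tilde{D}}
\newcommand{\tF}{\tilde{F}}
\newcommand{\tE}{\tilde{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathbf{E}}

\title{Strong Revenue Monotonicity Fails Only at Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An auctioneer runs Myerson's auction for a prior that underestimates the bidders' values.
How far can the revenue fall below what the prior predicts?
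Chen, Huang, Majdi, and Yan bounded the loss by $\epsilon$ when the prior is $\epsilon$-close to the true distribution.
We prove that under the same hypotheses the loss is at most $\epsilon^2$, in every single-parameter auction.
This is tight up to a constant factor for every rank $k\ge2$ and every number of bidders $n\ge 2k$, already for downward-closed set systems.
The proof rests on an exact formula for the loss.
The formula also determines all polytopes of feasible allocations for which there is never any loss; among set systems, these are the generalized matroids.
As an application, the sample complexity under general feasibility constraints is $\Theta(nk^2/\epsilon^2)$, with no logarithmic factors.
\end{abstract}

\section{Introduction}

In a single-parameter auction, each of $n$ bidders has a private value for being served, and a feasibility constraint limits who can be served together.
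The auctioneer may have $k$ identical items, for instance, or some bidders may exclude each other, or some may have to be served jointly.
When the values are independent and their distributions are known, Myerson~\cite{Myerson} found the truthful auction with the largest expected revenue.
It converts the bids to ironed virtual values, picks a feasible allocation of maximum virtual welfare, and charges threshold payments.

The conversion depends on the distributions, which in practice are estimated.
This paper determines how much a conservative estimate can cost.

\subsection{Underestimated Priors and Revenue Monotonicity}

Let $M_{\tD}$ be Myerson's auction for a prior $\tD$, and suppose that the true distribution $D$ stochastically dominates $\tD$.
The auctioneer predicts revenue $\OPT(\tD)$ and receives $M_{\tD}(D)$.
We call $\OPT(\tD)-M_{\tD}(D)$ the \emph{loss}.
A feasibility constraint is \emph{strongly revenue monotone} if the loss is never positive.

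Devanur, Huang, and Psomas~\cite{DHP} proved that matroids are strongly revenue monotone.
Chen, Huang, Majdi, and Yan~\cite{CHMY} showed that no other downward-closed set system is.
For the remaining constraints they introduced \emph{approximate strong revenue monotonicity}~\cite[Theorem~3.5]{CHMY}: if the two distributions are also $\epsilon$-close, for $\epsilon\le1$, then the loss is at most $\epsilon$.
Here closeness is a Bernstein-type condition on the distribution functions, recalled in Section~\ref{sec:close}.
To our knowledge this bound has not been improved, and no matching example was known.

\paragraph{Our Contribution.}
Our main result is that the loss is at most $\epsilon^2$, under the same hypotheses and for every feasibility constraint (Theorem~\ref{thm:main}).
We also construct downward-closed set systems with loss $\Omega(\epsilon^2)$ for all ranks $k\ge2$ and all $n\ge2k$ (Theorem~\ref{thm:lower}).
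Thus the worst-case loss is $\Theta(\epsilon^2)$, with constants independent of $n$ and $k$.
There is a similar improvement when the distribution functions differ by at most $d$ everywhere.
For downward-closed constraints the bound $nd$ of~\cite{CHMY} becomes $\min\{nd,\,n^2d^2/2\}$, which is tight up to a constant for $d\le1/n$.

The proof splits the loss exactly into two parts.
The first collects the effects of changing one bidder's distribution at a time, and always favors the auctioneer.
The second involves only mixed second derivatives of the maximum virtual welfare.
This function is convex, so its mixed derivatives are controlled by its pure second derivatives.
These integrate to allocations, whose sum is at most $k$.

The same decomposition extends the characterization in~\cite{CHMY} from downward-closed set systems to arbitrary polytopes.
Strong revenue monotonicity holds if and only if no edge of the polytope raises two bidders' allocations at once (Theorem~\ref{thm:exact}).

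Our argument also closes a gap in~\cite{CHMY}.
Their Theorem~3.5 is stated for all constraints, but its proof uses their Lemma~3.6, which requires served bidders to have nonnegative virtual values.
This can fail without downward-closedness, and then the bound $nd$ is false (Remark~\ref{rem:counter}).
Their bound $\epsilon$ is true in general, as a consequence of Theorem~\ref{thm:main}.

\subsection{Sample Complexity}

Cole and Roughgarden~\cite{CR} asked how many samples from $D$ are needed to find a nearly optimal auction.
Consider values in $[0,1]$ and additive error $\epsilon$.
The answer is $\tilde\Theta(nk/\epsilon^2)$ for matroids, by Guo, Huang, and Zhang~\cite{GHZ}, and also for downward-closed constraints~\cite{CHMY}.
For general constraints, Chen et al.~\cite{CHMY} proved a lower bound of $\Omega(nk^2/\epsilon^2)$ and an upper bound that is larger by two logarithmic factors.

\paragraph{Our Contribution.}
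Without stochastic dominance, we bound the loss between $\epsilon$-close distributions by $5\epsilon\sqrt k$ (Theorem~\ref{thm:lipschitz}), which matches the lower bound $\epsilon\sqrt k/8$ of~\cite[Theorem~3.9]{CHMY}.
The same theorem shows that Myerson's auction for the unmodified empirical distribution attains the sample complexity $\Theta(nk^2/\epsilon^2)$ (Theorem~\ref{thm:samples}).
Table~\ref{tab:summary} compares the results.

\begin{table}[t]
\centering\small
\caption{Summary of results. The number of bidders is $n$, the rank is $k$, and the failure probability is $\delta$. Constraints are arbitrary unless stated otherwise.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{4.7cm}lll}
\toprule
& Previous~\cite{CHMY} & \textbf{This Paper} & \\
\midrule
Zero loss characterized for & downward-closed set systems & all polytopes & Thm.~\ref{thm:exact}\\
Loss: dominance, $\epsilon$-close & $\epsilon$ & $\Theta(\epsilon^2)$ & Thms.~\ref{thm:main}, \ref{thm:lower}\\
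Loss: dominance, distance $d$, downward-closed & $nd$ & $\min\{nd,\frac{n^2d^2}{2}\}$ & Thm.~\ref{thm:main}\\
Loss: $\epsilon$-close only & $\tilde O(\epsilon\sqrt k)$ & $5\epsilon\sqrt k$ & Thm.~\ref{thm:lipschitz}\\
Samples & $O(\frac{nk^2}{\epsilon^2}\log\frac{nk}{\epsilon}\log\frac{nk}{\epsilon\delta})$ & $O(\frac{k^2}{\epsilon^2}(n+\log\frac1\delta))$ & Thm.~\ref{thm:samples}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

For the VCG auction, Ausubel and Milgrom~\cite{AM} connected revenue monotonicity to submodularity of the welfare, and Dughmi, Roughgarden, and Sundararajan~\cite{DRS} connected it to matroids.
Our decomposition resembles the usual formula for VCG revenue, with virtual welfare in place of welfare.
Arsenis, Drosis, and Kleinberg~\cite{ADK} studied Myerson's auction when some bidders' distributions are arbitrarily misspecified.
In matroids they charge displaced virtual welfare to the winners' payments, using that virtual values never exceed values.
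Lemma~\ref{lem:r} uses the same observation.
Brustle, Cai, and Daskalakis~\cite{BCD} proved robustness results for single-item auctions under the Kolmogorov distance.
With several heterogeneous items, even the optimal revenue can decrease under stochastic dominance~\cite{HR}.

Gonczarowski and Nisan~\cite{GN} gave earlier sample complexity bounds for general single-parameter constraints.
The relation between short edge vectors and submodular support functions, which appears in one direction of Theorem~\ref{thm:exact}, was studied by Fujishige, Makino, Takabatake, and Kashiwabara~\cite{FMTK}.

\section{Preliminaries}

\paragraph{Notations.}
We follow the notation of~\cite{CHMY}.
A value distribution is a product $D=D_1\times\dots\times D_n$ on $[0,1]^n$, and $D_i$ also stands for the cumulative distribution function (CDF).
Stochastic dominance $D\succeq\tD$ means that $D_i(v)\le\tD_i(v)$ for all $i$ and $v$.
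The expectation of a function $f$ under $D$ is $f(D)$.
We write $t^+=\max\{t,0\}$, and $e_i$ is the $i$-th unit vector.
Sums over $i\ne j$ range over ordered pairs.

\subsection{Single-parameter Auctions}

The feasible allocations form a nonempty compact set $\X\subseteq[0,1]^n$, which we take to be convex because the auctioneer may randomize.
Its \emph{rank} is $k=\max_{x\in\X}\|x\|_1$.
It is \emph{downward-closed} if $x\in\X$ and $0\le y\le x$ imply $y\in\X$.
A truthful auction consists of an allocation rule $x(v)\in\X$, with $x_i$ nondecreasing in $v_i$, and the payments
\[
p_i(v)=v_ix_i(v)-\int_0^{v_i}x_i(t,v_{-i})\,dt .
\]
Its revenue $M(v)=\sum_ip_i(v)$ lies in $[0,k]$.
The best expected revenue on $D$ is $\OPT(D)$.

Translating $\X$ changes neither payments nor edge directions.
We therefore assume that
\begin{equation}\label{eq:normal}
\min_{x\in\X}x_i=0\quad\text{for every } i .
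\end{equation}
The translation cannot increase the rank, and our upper bounds use only that $\|x\|_1\le k$ on $\X$.

\paragraph{Optimal Auction.}
Fix a prior $\tD$.
Bidder $i$'s \emph{ironed revenue curve} is the least concave function on $[0,1]$ above the points $(\Pr[v_i\ge t],\,t\Pr[v_i\ge t])$, where $t\ge0$ and $v_i\sim\tD_i$.
Let $V_i=\{v\in[0,1]:\tD_i(v)>0\}$.
For $v\in V_i$, the \emph{(ironed) virtual value} $\varphi_i(v)$ is the right derivative of this curve at $1-\tD_i(v)$.
Outside $V_i$ it is $-\infty$.
We write $z_i=\varphi_i(v_i)$, and define the maximum virtual welfare
\[
W(z)=\max_{x\in\X}\ z\cdot x\qquad(z\in\R^n).
\]
The function $W$ is convex, and its subgradients at $z$ are the maximizers.
In particular, it is nondecreasing and $1$-Lipschitz in each coordinate.

A \emph{tie-breaking rule} is a measurable choice $\xi(z)$ of a maximizer.
Myerson's auction $M_{\tD}$ allocates $\xi(z)$.
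If some bidders have virtual value $-\infty$, it first minimizes their total allocation and then maximizes the virtual welfare of the others.
All our results, including the lower bounds, hold for every tie-breaking rule.
We use the following standard facts.

\begin{lemma}[Myerson~\cite{Myerson}; see~\cite{MS} for general distributions]\label{lem:myerson}
Let $x$ and $p$ be the allocation and payments of $M_{\tD}$, and assume~\eqref{eq:normal}.
\begin{enumerate}
\item[(a)] Each $\varphi_i$ is nondecreasing, $\varphi_i(v)\le v$, and $\E_{v\sim\tD_i}\varphi_i(v)\ge0$.
\item[(b)] For any fixed $v_j\in V_j$, $j\ne i$, we have $\E_{v_i\sim\tD_i}p_i(v)=\E_{v_i\sim\tD_i}z_ix_i(v)$.
\item[(c)] $\OPT(\tD)=M_{\tD}(\tD)=\E_{v\sim\tD}W(z)$.
\end{enumerate}
\end{lemma}

In examples it is convenient to specify the virtual values directly.

\begin{lemma}\label{lem:realize}
Let $Z\le1$ be a finitely supported random variable with $\E Z\ge0$, and let $\nu(t)=\E[Z\mid Z\ge t]$ for $t$ in its support.
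Then $\nu(Z)\in[0,1]$, and for the distribution of $\nu(Z)$ the virtual value of $\nu(t)$ is $t$.
\end{lemma}

\begin{proof}
The map $\nu$ is strictly increasing and takes values in $[\E Z,1]$.
Price $\nu(t)$ sells with probability $\Pr[Z\ge t]$ and earns $\E[Z\one_{Z\ge t}]$.
The slopes of the polygon through these points and the origin are the support points in decreasing order.
So the polygon is concave and equals the ironed revenue curve.
\end{proof}

\subsection{Set Systems and Generalized Matroids}

We identify a family of feasible sets of bidders with the convex hull of its indicator vectors.
The family is a \emph{generalized matroid} if every edge of this polytope is parallel to some $e_i$ or $e_i-e_j$.
By Tomizawa's edge characterization (see~\cite{Fujishige,FKPP}), this agrees with the usual definition as a generalized polymatroid with $0/1$ vertices.
Examples are the independent sets of a matroid, its bases, its spanning sets, and all sets whose size lies between two given bounds.

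\subsection{Closeness and Empirical Distributions}\label{sec:close}

As in~\cite{CHMY}, we call $D$ and $\tD$ \emph{$\epsilon$-close}, written $D\approx_\epsilon\tD$, if for every $i$ and at every value
\[
|D_i-\tD_i|\le\sqrt{\min\{D_i(1-D_i),\,\tD_i(1-\tD_i)\}\cdot\frac{\epsilon^2}{4nk}}+\frac{\epsilon^2}{2nk}.
\]
They are \emph{within distance $d$} if $|D_i-\tD_i|\le d$ everywhere.
The uniform $\epsilon$-closeness of~\cite{CHMY} is the case $d=\epsilon/\sqrt{nk}$.

From $N$ independent samples of $D$ we form the \emph{product empirical distribution} $E$, in which $E_i$ is uniform over bidder $i$'s samples.
The \emph{dominated} version $\tE$ of~\cite{GHZ,CHMY} has CDFs $\min\{1,\,E_i+\sqrt{2E_i(1-E_i)L}+4L\}$, where $L=\frac1N\ln\frac{2nN}{\delta}$.

\section{Strong Revenue Monotonicity to Second Order}

\subsection{A Formula for the Loss}

Fix $\tD$, and let $M=M_{\tD}$ have allocation $x$ and payments $p$.
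Virtual values always refer to $\tD$, even when the values are drawn from $D$.
In this subsection we assume only that $D_i\le2\tD_i$ pointwise.
This is weaker than $D\succeq\tD$, and it ensures that $v_i\in V_i$ almost surely.

Let $F_i$ and $\tF_i$ be the CDFs of $z_i$ under $D_i$ and $\tD_i$, and let $\Delta_i=\tF_i-F_i$.
Each set $\{v:\varphi_i(v)\le t\}$ is an initial segment of $[0,1]$.
Hence the pointwise inequalities that we assume between $D_i$ and $\tD_i$ also hold between $F_i$ and $\tF_i$, by taking left limits where necessary.
By Lemma~\ref{lem:myerson}(a),
\begin{equation}\label{eq:mass}
\int_{-\infty}^1\tF_i(t)\,dt=\E_{\tD_i}[1-z_i]\le1 .
\end{equation}
So $z_i$ is integrable under both distributions, and for every Lipschitz function $f$,
\begin{equation}\label{eq:parts}
\E_{D_i}f(z_i)-\E_{\tD_i}f(z_i)=\int_{-\infty}^1\Delta_i(t)f'(t)\,dt .
\end{equation}

Define $r_i$ to be bidder $i$'s payment plus the virtual welfare of the other bidders:
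\[
r_i(v)=p_i(v)+\sum_{j:\,j\ne i}z_jx_j(v).
\]
The revenue may drop when a bid increases, but $r_i$ cannot drop when $v_i$ increases.

\begin{lemma}\label{lem:r}
Fix $v_j\in V_j$ for $j\ne i$, and view $r_i$ and $x_i$ as functions of $v_i$.
For $u<u'$ in $V_i$,
\[
0\le r_i(u')-r_i(u)\le\big(u'-\varphi_i(u)\big)\big(x_i(u')-x_i(u)\big).
\]
\end{lemma}

\begin{proof}
Let $a=x_i(u')-x_i(u)\ge0$ and $\psi=r_i-p_i$.
Truthfulness, and optimality of the allocation at each of the two bids, give
\[
ua\le p_i(u')-p_i(u)\le u'a,\qquad
-\varphi_i(u')a\le\psi(u')-\psi(u)\le-\varphi_i(u)a .
\]
Adding them proves the upper bound.
Since $\varphi_i(u')\le u'$, it also gives $r_i(u')-r_i(u)\ge-(u'-u)a$.
Apply this last inequality to each of $\ell$ equal subintervals of $[u,u']$ and sum.
The result is $r_i(u')-r_i(u)\ge-(u'-u)a/\ell$.
Let $\ell\to\infty$.
\end{proof}

For $0\le s\le1$, let $D^s$ be the product of the mixtures $D_i^s=(1-s)\tD_i+sD_i$, and let $F_i^s$ be the CDF of $z_i$ under $D_i^s$.
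Define
\[
w(s)=\E_{v\sim D^s}W(z),\qquad G_i=r_i(D)-r_i(\tD_i\times D_{-i}).
\]
The function $w$ is a polynomial in $s$.

\begin{lemma}\label{lem:formula}
We have $\OPT(\tD)-M(D)=\Gamma-\sum_iG_i$, where
\[
\Gamma=w'(1)-w(1)+w(0)=\int_0^1s\,w''(s)\,ds .
\]
If $D\succeq\tD$, then every $G_i$ is nonnegative.
\end{lemma}

\begin{proof}
Pointwise, $M(v)=\sum_ir_i(v)-(n-1)W(z)$.
Let $w_i$ be the expectation of $W(z)$ under $\tD_i\times D_{-i}$.
Lemma~\ref{lem:myerson}(b) gives $r_i(\tD_i\times D_{-i})=w_i$, and the product rule gives $w'(1)=\sum_i(w(1)-w_i)$.
Therefore
\[
M(D)=\sum_i(G_i+w_i)-(n-1)w(1)=\sum_iG_i+w(1)-w'(1).
\]
Moreover $\OPT(\tD)=w(0)$ by Lemma~\ref{lem:myerson}(c).
The two expressions for $\Gamma$ agree by integration by parts.
The last claim holds because $r_i$ is nondecreasing in $v_i$.
\end{proof}

If $D\succeq\tD$, couple $a_i\sim\tF_i$ and $b_i\sim F_i$ so that $a_i\le b_i$, independently across bidders.
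Applying the product rule twice gives
\begin{equation}\label{eq:mixed}
w''(s)=\sum_{i\ne j}\E\big[W(b_i,b_j,z_{-ij})-W(a_i,b_j,z_{-ij})-W(b_i,a_j,z_{-ij})+W(a_i,a_j,z_{-ij})\big],
\end{equation}
where the bidders other than $i$ and $j$ are drawn from $D^s$.
We call the bracket a \emph{mixed difference}.
Its absolute value is at most $b_i-a_i$.

\subsection{Exact Strong Revenue Monotonicity}

\begin{theorem}\label{thm:exact}
A polytope $\X$ is strongly revenue monotone if and only if every edge direction $u$ of $\X$ satisfies $u_iu_j\le0$ for all $i\ne j$.
In particular, a set system, downward-closed or not, is strongly revenue monotone if and only if it is a generalized matroid.
\end{theorem}

For example, all polymatroids and all fractional knapsack constraints satisfy the condition.

\begin{proof}
The condition says that $u$ has at most one positive and at most one negative coordinate.
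Edge vectors of a $0/1$ polytope have entries in $\{0,\pm1\}$, so the second statement follows from the first.

\emph{Sufficiency.}
Fix $i\ne j$.
Almost every line parallel to $e_j$ avoids the normal cones of all faces of dimension at least two, and meets the normal cones of edges in finitely many points.
As $z_j$ increases along such a line, the optimal vertex $\nabla W$ changes finitely often.
Each change is an edge vector $u$ with $u_j>0$, and hence with $u_i\le0$.
Thus for each $t>0$ we have $\partial_iW(z+te_j)\le\partial_iW(z)$ for almost all $z$.
Integrating over $z_i$ and using continuity, every mixed difference is nonpositive.
By~\eqref{eq:mixed} and Lemma~\ref{lem:formula}, so is the loss.

\emph{Necessity.}
Suppose that $[y,y+u]$ is an edge with $u_1,u_2>0$.
Choose $c\in\R^n$ whose set of maximizers is exactly this edge.
Then $u\cdot c=0$, and for $z$ near $c$ all maximizers lie on the edge, so that $W(z)=y\cdot z+(u\cdot z)^+$.
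For a small $\beta>0$ and $i=1,2$, put
\[
a_i=c_i-\beta/u_i,\qquad b_i=c_i+2\beta/u_i .
\]
Keep $z_\ell=c_\ell$ for $\ell\ge3$.
At the points $(a_1,a_2)$, $(a_1,b_2)$, $(b_1,a_2)$, $(b_1,b_2)$, the product $u\cdot z$ equals $-2\beta$, $\beta$, $\beta$, $4\beta$.
So the mixed difference is $2\beta$, and $y+u$ is the unique maximizer at the last three points.
Scaling $c$ and $\beta$ together, assume that all coordinates of the four points lie in $[-1,1]$.

We define $\tD$ by Lemma~\ref{lem:realize}, with a small parameter $\eta>0$.
Each bidder is \emph{exceptional} with probability $\eta$, and then has virtual value $1$.
Otherwise, bidder $\ell\ge3$ has virtual value $\eta c_\ell$, and bidder $i\in\{1,2\}$ has virtual value $\eta a_i$ or $\eta b_i$ with equal probability.
The means are nonnegative, as that lemma requires, and all non-exceptional values are $O(\eta)$.
Obtain $D\succeq\tD$ by moving all the mass of type $\eta a_i$ to type $\eta b_i$, for $i=1,2$.

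Clearly $G_\ell=0$ for $\ell\ge3$.
Let $i\in\{1,2\}$ and draw the other bidders from $D$.
If none of them is exceptional, both non-exceptional types of bidder $i$ lead to the allocation $y+u$, and so they give the same $r_i$ by Lemma~\ref{lem:r}.
The remaining event has probability at most $n\eta$, and on it the two values of $r_i$ differ by $O(\eta)$, by the same lemma.
Hence $G_1+G_2=O(n\eta^2)$.

In~\eqref{eq:mixed}, only the pairs $(1,2)$ and $(2,1)$ contribute.
Both bidders change type with probability $(1-\eta)^2/4$.
The mixed difference is then $2\beta\eta$ if no bidder is exceptional, and is at least $-2\eta$ in any case.
Thus $w''(s)\ge\beta\eta-O(n\eta^2)$.
By Lemma~\ref{lem:formula} the loss is at least $\beta\eta/2-O(n\eta^2)$, which is positive for small $\eta$.
\end{proof}

\subsection{Approximate Strong Revenue Monotonicity}

We now prove the main theorem.
Part~(a) follows from the more flexible part~(b), which allows a different accuracy for each bidder.

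\begin{theorem}\label{thm:main}
Consider any single-parameter auction with $n$ bidders and rank $k$, and let $D\succeq\tD$.
\begin{enumerate}
\item[(a)] If $D\approx_\epsilon\tD$, then
\[
M_{\tD}(D)\ge\OPT(\tD)-\epsilon^2 .
\]
\item[(b)] If $\lambda_1,\dots,\lambda_n\ge0$ satisfy $(\tD_i-D_i)^2\le\lambda_i\tD_i(1-D_i)$ pointwise, then the loss is at most $k\sum_i\lambda_i$.
\item[(c)] If $D$ and $\tD$ are within distance $d$, then the loss is at most $knd$.
If moreover $\X$ is downward-closed, it is at most $\min\{nd,\,n^2d^2/2\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (b).}
By Lemma~\ref{lem:formula}, it suffices to show that $s\,w''(s)\le k\sum_j\lambda_j$ for $0\le s\le1$.
Convolve $W$ with a smooth probability density supported on a small ball.
The result is smooth and convex, its gradient lies in $\X$, and its second derivatives are bounded.
It converges to $W$ uniformly as the ball shrinks, so the expression~\eqref{eq:mixed} converges as well.
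In bounding $w''$ we may therefore assume that $W$ itself has these properties.

Applying~\eqref{eq:parts} in coordinates $i$ and $j$,
\begin{equation}\label{eq:hessian}
w''(s)=\sum_{i\ne j}\E_{z_{-ij}}\int_{-\infty}^1\int_{-\infty}^1\Delta_i(z_i)\,\Delta_j(z_j)\,\partial_{ij}W(z)\,dz_i\,dz_j .
\end{equation}
Here and below, expectations are under $D^s$.
The integrals converge absolutely by~\eqref{eq:mass}.
Convexity gives $|\partial_{ij}W|\le\sqrt{\partial_{ii}W\,\partial_{jj}W}$, and the hypothesis gives $\Delta_i\le\sqrt{\lambda_i\tF_i(1-F_i)}$.
We apply the AM--GM inequality, pairing the upper tail of each bidder with the lower tail of the other:
\[
\Delta_i\Delta_j\,\partial_{ij}W\le\tfrac12\,\lambda_j\tF_j\,(1-F_i)\,\partial_{ii}W+\tfrac12\,\lambda_i\tF_i\,(1-F_j)\,\partial_{jj}W .
\]
The two terms have the same sum over ordered pairs.
Since $s(1-F_i)\le1-F_i^s$, we obtain
\[
s\,w''(s)\le\sum_j\lambda_j\int_{-\infty}^1\tF_j(z_j)\sum_{i:\,i\ne j}\E_{z_{-ij}}\bigg[\int_{-\infty}^1\big(1-F_i^s(t)\big)\,\partial_{ii}W(t,z_{-i})\,dt\bigg]dz_j .
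\]
By Tonelli's theorem and $\partial_iW\ge0$, the bracket equals
\[
\E_{z_i}\int_{-\infty}^{z_i}\partial_{ii}W(t,z_{-i})\,dt\ \le\ \E_{z_i}\partial_iW(z).
\]
Consequently,
\begin{align*}
s\,w''(s)
&\le\sum_j\lambda_j\int_{-\infty}^1\tF_j(z_j)\ \E_{z_{-j}}\sum_{i:\,i\ne j}\partial_iW(z)\,dz_j\\
&\le k\sum_j\lambda_j\int_{-\infty}^1\tF_j(z_j)\,dz_j\tag{$\nabla W\in\X$}\\
&\le k\sum_j\lambda_j .\tag{Eqn.~\eqref{eq:mass}}
\end{align*}

\emph{Part (a).}
Fix a bidder and a value, and put $\lambda=\epsilon^2/(nk)$, $\Delta=\tD_i-D_i$, and $A=\tD_i(1-D_i)$.
Then $A\ge D_i(1-D_i)$, so closeness gives $\Delta\le\frac12\sqrt{\lambda A}+\frac12\lambda$.
Multiplying by $\Delta$ and using $0\le\Delta\le A$,
\[
\Delta^2\le\tfrac12\Delta\sqrt{\lambda A}+\tfrac12\lambda A .
\]
This forces $\Delta^2\le\lambda A$.
By part~(b), the loss is at most $kn\lambda=\epsilon^2$.

\emph{Part (c).}
Since $\Delta^2\le dA$, part~(b) gives the bound $knd$.
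If $\X$ is downward-closed, then $W(z)=W(z_1^+,\dots,z_n^+)$.
Replacing each $z_i$ by $z_i^+$ thus leaves $w$ unchanged, and afterwards $\Delta_i$ vanishes outside $[0,1]$ and lies between $0$ and $d$.
Smooth $W$ as before.
By~\eqref{eq:parts} we have $0\le w'(s)\le nd$, so $\Gamma\le nd$.
By~\eqref{eq:hessian} and $\partial_{ij}W\le\frac12(\partial_{ii}W+\partial_{jj}W)$,
\[
w''(s)\le d^2\sum_{i\ne j}\E_{z_{-ij}}\int_0^1\int_0^1\partial_{ii}W\,dz_i\,dz_j\le n^2d^2 .
\]
Hence $\Gamma\le n^2d^2/2$.
\end{proof}

\begin{remark}\label{rem:counter}
The bound $nd$, stated for all constraints in the second half of~\cite[Theorem~3.5]{CHMY}, does not hold in that generality.
Let $n=400$, and let $\X$ be the segment from $0$ to $(\frac14,\dots,\frac14)$, so that $k=100$.
Under $\tD$ each value is $0$ with probability $d=3/800\le1/\sqrt{nk}$, and is $1$ otherwise.
Under $D$ all values are $1$.
The virtual value of $0$ is $-797/3>-399$.
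So under $D$ no single bidder can change the allocation, and nobody pays.
On the other hand, $\OPT(\tD)\ge100(1-d)^{400}>20$ by Lemma~\ref{lem:myerson}(c), whereas $nd=3/2$.
\end{remark}

We next show that part~(a) is tight, and so is the downward-closed bound in part~(c) when $d\le1/n$.
Disjoint copies of a small example would give a loss of only about $\epsilon^2/n$.
We need a constant fraction of all pairs of bidders to interact, and we arrange this with a divisibility constraint.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property.
For all integers $k\ge2$ and $n\ge2k$ and all $0<\epsilon\le1$, there are a downward-closed set system with $n$ bidders and rank $k$, and distributions $D\succeq\tD$ that are $\epsilon$-close and within distance $\epsilon/n$, such that
\[
M_{\tD}(D)\le\OPT(\tD)-c\,\epsilon^2 .
\]
\end{theorem}

\begin{proof}
We choose a large absolute constant $k_0$, and then a small one $c_0\le1/(8\sqrt{k_0})$.
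Let $d=c_0\epsilon/n$.
Let $\rho=1/(8n)$ if $k<k_0$, and $\rho=k/(4n)$ otherwise.
In both cases $d\le\rho\le1/8$ and $\rho\ge k/(8k_0n)$.

\paragraph{Distributions.}
A \emph{fixed} bidder has the same deterministic value in $\{0,\frac12,1\}$ under both distributions, and this is also its virtual value.
An \emph{active} bidder is specified by Lemma~\ref{lem:realize}, with a parameter $0<\gamma<\frac12$.
Under $\tD$, its virtual value is $1$ (\emph{high}) with probability $\rho$, is $\frac12+\gamma$ (\emph{middle}) with probability $d$, and is $0$ (\emph{low}) otherwise.
Under $D$, all the middle mass moves to the high type, whose value is $1$.
Where the CDFs differ, they equal $1-\rho$ and $1-\rho-d$.
As $d\le\epsilon\sqrt{\rho/(8nk)}$, we have $D\approx_\epsilon\tD$.

\paragraph{The Terms $G_i$ Vanish.}
This is clear for fixed bidders.
Let $i$ be active and draw the others from $D$.
Their virtual values are multiples of $\frac12$.
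In the set systems below, therefore, $W(t,z_{-i})=B+(t-\tau)^+$, where $B$ does not depend on $t$ and $\tau$ is a multiple of $\frac12$.
If $\tau\le\frac12$, the middle and high types are both served, and they have the same $r_i$ by Lemma~\ref{lem:r}.
If $\tau\ge1$, no bid below $1$ is served.
Both types then pay $z_ix_i$, and both have $r_i=W=B$.
Thus $G_i=0$, and Lemma~\ref{lem:formula} and~\eqref{eq:mixed} give
\begin{equation}\label{eq:lower}
\OPT(\tD)-M_{\tD}(D)=d^2\int_0^1s\sum_{i\ne j\text{ active}}\E_{D^s}Q_{ij}\;ds ,
\end{equation}
where $Q_{ij}$ is the mixed difference for moving $i$ and $j$ from middle to high.
Note that $|Q_{ij}|\le\frac12$.
The right-hand side of~\eqref{eq:lower} is continuous in $\gamma$, also at $0$.
It therefore suffices to show that at $\gamma=0$ the sum is $\Omega(n^2)$ for every $s$, and then to take $\gamma>0$ small enough.

We give set systems of some rank $k'\le k$ with at most $n-k+k'$ bidders.
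To reach exactly $n$ bidders and rank $k$, add fixed bidders of value $0$.
Let $k-k'$ of them be free to join any feasible set, and never serve the rest.

\paragraph{Small Rank.}
Let $k<k_0$.
Take $n-k\ge\max\{2,n/2\}$ active bidders, and two fixed bidders with values $1$ and $\frac12$.
The maximal feasible sets are the fixed pair and all pairs of active bidders.
With probability at least $1-2n\rho=\frac34$, all active bidders other than $i$ and $j$ are low.
Then $Q_{ij}=2-\frac32-\frac32+\frac32=\frac12$.
Hence $\E Q_{ij}\ge\frac38-\frac18=\frac14$ for every pair, as required.

\paragraph{Large Rank.}
Let $k\ge k_0$, $K=\lfloor(k-1)/2\rfloor$, and $m=\lfloor n/4\rfloor$.
Form two groups, each with $m$ active bidders and $K$ fixed bidders of value $\frac12$.
Add one more fixed bidder of value $\frac12$, the \emph{bonus} bidder.
The auctioneer may serve any $K$ bidders from each group.
If the number of active bidders among them is divisible by $3$ in each group, it may serve the bonus bidder too.
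Take the downward closure of these sets, which has rank $2K+1$.
The virtual values of all types are nonnegative, so the closure does not change $W$ on them.

Suppose that group $g$ has $H_g$ high bidders and $L_g$ middle bidders, with $H_g+L_g\le K$.
At $\gamma=0$, the group's best virtual welfare is $(K+H_g)/2$.
This is attained exactly by serving all high bidders, no low ones, and any number of middle ones.
Every other choice loses at least $\frac12$, the value of the bonus.
Therefore
\[
W=K+\tfrac12(H_1+H_2)+\tfrac12I_1I_2,\qquad I_g=\one\big[\{H_g,\dots,H_g+L_g\}\text{ contains a multiple of }3\big].
\]

Fix $i$ and $j$, and condition on no other bidder being middle.
This has probability at least $1-c_0$.
Let $h_g$ be the number of high bidders in group $g$ other than $i$ and $j$.
Then $h_1$ and $h_2$ are independent binomials, with between $m-2$ and $m$ trials and success probability $\rho'\in[\rho,2\rho]$.
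For large $k_0$ their means lie in $[k/32,k/8]$.
By Chebyshev's inequality, $h_1,h_2\le K-2$ with probability $1-O(1/k)$.
For a primitive cube root of unity $\omega$,
\[
|\E\omega^{h_g}|\le\big(1-3\rho'(1-\rho')\big)^{(m-2)/2}=e^{-\Omega(k)},
\]
so $h_g$ takes each residue modulo $3$ with probability $\frac13\pm e^{-\Omega(k)}$.
When $h_1,h_2\le K-2$, the formula for $W$ gives the following, with congruences modulo $3$.
\begin{itemize}
\item Let $i$ and $j$ be in different groups.
Moving the bidder in group $g$ from middle to high changes $I_g$ by $-\one[h_g\equiv0]$.
So $Q_{ij}=\frac12\one[h_1\equiv0]\,\one[h_2\equiv0]$, whose mean for uniform residues is $\frac1{18}$.
\item Let $i$ and $j$ be in the same group, say the first.
Then $I_1$ equals $1$, $\one[h_1\not\equiv0]$, or $\one[h_1\equiv1]$ when none, one, or both of them are high, respectively.
So $Q_{ij}=\frac12\big(\one[h_1\equiv0]-\one[h_1\equiv2]\big)\one[h_2\equiv0]$, whose mean for uniform residues is $0$.
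\end{itemize}
In each case $\E Q_{ij}$ differs from the stated mean by $O(1/k_0+c_0)$, which is at most $\frac1{100}$ for suitable constants.
There are $2m^2$ ordered pairs of the first kind and fewer of the second.
The sum in~\eqref{eq:lower} is therefore at least $2m^2(\frac1{18}-\frac2{100})=\Omega(n^2)$.
\end{proof}

\subsection{Strong Revenue Lipschitzness}

Without dominance the loss can be of first order, namely $\epsilon\sqrt k/8$ for $\epsilon$-close distributions~\cite[Theorem~3.9]{CHMY}.
Lemma~\ref{lem:formula} yields a matching upper bound, which removes the logarithmic factor from~\cite[Theorem~3.7]{CHMY}.
Underestimating the prior thus reduces the worst-case loss from $\Theta(\epsilon\sqrt k)$ to $\Theta(\epsilon^2)$.

\begin{theorem}\label{thm:lipschitz}
Consider any single-parameter auction of rank $k$.
Let $0<\eta\le\frac12$ and $\beta_1,\dots,\beta_n\ge0$ satisfy $|D_i-\tD_i|\le\eta\tD_i(1-\tD_i)+\beta_i$ pointwise.
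Then
\[
M_{\tD}(D)\ge\OPT(\tD)-6k\eta-4k\sum_i\beta_i .
\]
In particular, if $D\approx_\epsilon\tD$, then the loss is at most $5\epsilon\sqrt k$.
\end{theorem}

\begin{proof}
Replace $D_i(v)$ by $(D_i(v)-\beta_i)^+$ for $v<1$.
This moves at most $\beta_i$ of bidder $i$'s probability mass, so the expected revenue changes by at most $k\sum_i\beta_i$.
The new distribution, still called $D$, satisfies
\begin{equation}\label{eq:twosided}
-\eta\tD_i(1-\tD_i)\le\tD_i-D_i\le\eta\tD_i(1-\tD_i)+2\beta_i .
\end{equation}
In particular $D_i\le(1+\eta)\tD_i$, so Lemma~\ref{lem:formula} applies.
Also $1-\tD_i\le2(1-D_i^s)$ for every $s$.

We first bound $G_i$.
Fix $v_{-i}$, and draw $u$ and $u'$ independently from $\tD_i$.
The sublevel sets of $r_i$ are initial segments, so~\eqref{eq:twosided} gives
\begin{align*}
r_i(\tD_i)-r_i(D_i)
&\le\eta\int_\R\Pr[r_i(u)\le t]\,\Pr[r_i(u')>t]\,dt=\eta\E\big(r_i(u')-r_i(u)\big)^+\\
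&\le\eta\E[1-\varphi_i(u)]\cdot\E x_i(u')\tag{Lemma~\ref{lem:r}}\\
&\le2\eta\,x_i(D_i).
\end{align*}
The last step uses~\eqref{eq:mass}, the monotonicity of $x_i$, and $1-\tD_i\le2(1-D_i)$.
Averaging over $v_{-i}\sim D_{-i}$ and summing, we get $-\sum_iG_i\le2k\eta$.

Next we bound $\Gamma$.
Let $X_i^s(t)=\E\xi_i(t,z_{-i})$, with the other bidders drawn from $D^s$.
The function $\xi_i(\cdot,z_{-i})$ is nondecreasing and is almost everywhere the derivative of $W(\cdot,z_{-i})$.
So~\eqref{eq:parts} gives $w'(s)=\sum_i\int_{-\infty}^1\Delta_iX_i^s\,dt$.
By monotonicity,
\[
\big(1-\tF_i(t)\big)X_i^s(t)\le2\big(1-F_i^s(t)\big)X_i^s(t)\le2x_i(D^s).
\]
Together with~\eqref{eq:mass}, this gives
\begin{equation}\label{eq:weighted}
\sum_i\int_{-\infty}^1\tF_i(1-\tF_i)X_i^s\,dt\le2k .
\end{equation}
By~\eqref{eq:normal} there is $y\in\X$ with $y_i=0$.
Further, $\E_Dz_j=1-\int_{-\infty}^1F_j\,dt\ge-\eta$ for each $j$.
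Hence for every $T>0$,
\begin{equation}\label{eq:unweighted}
\int_{-T}^1X_i^1\,dt=\E_D\big[W(1,z_{-i})-W(-T,z_{-i})\big]\le k-\sum_{j:\,j\ne i}y_j\E_Dz_j\le\tfrac32k .
\end{equation}
By \eqref{eq:twosided}--\eqref{eq:unweighted}, we have $w'(s)\ge-2k\eta$ and $w'(1)\le2k\eta+3k\sum_i\beta_i$.
Thus $\Gamma\le4k\eta+3k\sum_i\beta_i$.
Adding the three contributions proves the first claim.

For the second claim we may assume $\epsilon\le\sqrt k$, since the loss never exceeds $k$.
Take $\eta=\epsilon/(4\sqrt k)$.
By the AM--GM inequality, the hypothesis holds with $\beta_i=\frac{\epsilon^2}{16nk\eta}+\frac{\epsilon^2}{2nk}\le\frac{3\epsilon}{4n\sqrt k}$.
The loss is then at most $\frac92\epsilon\sqrt k$.
\end{proof}

\section{Applications in Sample Complexity}

An auctioneer who runs $M_{\tE}$ can report $\OPT(\tE)$ as a conservative forecast of the revenue.
By Theorem~\ref{thm:main}, the number of samples that makes this forecast safe grows as $1/\epsilon$, up to a logarithm, instead of $1/\epsilon^2$.

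\begin{corollary}[Revenue Forecasts]
Consider any single-parameter auction with $n$ bidders and rank $k\ge1$, and let $0<\epsilon,\delta\le\frac12$.
If $N\ge C\frac{nk}{\epsilon}\log\frac{nk}{\epsilon\delta}$ for a large enough constant $C$, then $M_{\tE}(D)\ge\OPT(\tE)-\epsilon$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
By~\cite[Lemma~2.3]{CHMY}, if $N\ge C\frac{nk}{\alpha^2}\log\frac{nk}{\alpha\delta}$, then $D\succeq\tE$ and $D\approx_\alpha\tE$ with probability at least $1-\delta$.
Take $\alpha=\sqrt\epsilon$ and apply Theorem~\ref{thm:main}(a).
\end{proof}

We now turn to competing with $\OPT(D)$.
For every $n$, every $k\le n$, and every $\epsilon\le\frac1{100}$, there is a feasibility constraint for which expected error $\epsilon$ requires $\Omega(nk^2/\epsilon^2)$ samples~\cite[Theorem~4.4]{CHMY}.
The next theorem matches this bound.

\begin{theorem}[General Feasibility]\label{thm:samples}
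There is a constant $C$ such that the following holds for any single-parameter auction with $n$ bidders and rank $k$, any $\epsilon>0$, and any $0<\delta<1$.
If
\[
N\ge C\cdot\frac{k^2}{\epsilon^2}\Big(n+\log\frac1\delta\Big),
\]
then $M_E(D)\ge\OPT(D)-\epsilon$ with probability at least $1-\delta$.
If $N\ge Cnk^2/\epsilon^2$, the same inequality holds in expectation.
\end{theorem}

Theorem~\ref{thm:lipschitz} depends only on the sum of the $\beta_i$, so no union bound over bidders is needed.
We control each $\beta_i$ by a classical type of line-crossing inequality for empirical processes (see, e.g.,~\cite{SW}).
We deduce the theorem from it first, and then include a proof.

\begin{lemma}\label{lem:line}
Let $U$ be the empirical CDF of $N$ independent uniform samples from $[0,1]$, and let $0<\eta\le1$.
Put $\beta=\sup_{0\le t\le1}\big(|U(t)-t|-\eta t(1-t)\big)$.
Then $\Pr[\beta>b]\le5e^{-\eta Nb/9}$ for all $b>0$.
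\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
We may assume $\epsilon\le k$.
Let $\eta=\epsilon/(36k)$.
Generate the samples from uniform ones by the quantile transform, so that $E_i(v)=U_i(D_i(v))$ for independent copies $U_i$ of $U$.
With the corresponding $\beta_i\ge0$,
\[
|E_i-D_i|\le\eta D_i(1-D_i)+\beta_i .
\]
Since $t(1-t)$ is $1$-Lipschitz, it follows that $|E_i-D_i|\le2\eta E_i(1-E_i)+2\beta_i$.
Put $R=6k\eta+4k\sum_i\beta_i$.
Applying Theorem~\ref{thm:lipschitz} once with prior $E$ and once with prior $D$,
\[
M_E(D)\ge\OPT(E)-2R\ge M_D(E)-2R\ge\OPT(D)-3R .
\]
The variables $Z_i=\eta N\beta_i/9$ are independent, and
\[
3R=\frac\epsilon2+O\Big(\frac{k^2}{\epsilon N}\Big)\sum_iZ_i .
\]
Lemma~\ref{lem:line} gives $\E Z_i\le5$ and $\E e^{Z_i/2}\le6$.
The first bound proves the claim in expectation.
By the second and Markov's inequality, $\sum_iZ_i\le2n\ln6+2\ln\frac1\delta$ with probability at least $1-\delta$, which proves the other claim.
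\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
The process $Y_t=(U(t)-t)/(1-t)$ is a martingale in $t\in[0,1)$.
For $T\le\frac12$, the variable $Y_T$ is an average of $N$ independent centered terms, each of absolute value at most $1$ and variance at most $2T$.
Doob's inequality for $e^{\pm\theta Y_t}$, with Bernstein's bound on the moment generating function, gives
\[
\Pr\Big[\sup_{t\le T}|Y_t|\ge a\Big]\le2\exp\Big(-\frac{Na^2}{4T+a}\Big).
\]
Suppose that $|U(t)-t|>b+\eta t(1-t)$ for some $t\le\frac12$.
Choose an integer $\ell\ge1$ with $2(\ell-1)b/\eta\le t\le2\ell b/\eta$.
Then $|Y_t|>b+\eta t/2\ge\ell b$.
For a given $\ell$ this has probability at most $2e^{-\eta N\ell b/9}$, by taking $a=\ell b$ and $T=\min\{\frac12,2\ell b/\eta\}$ above.
The range $t\ge\frac12$ is symmetric.
With $q=e^{-\eta Nb/9}$, summing over $\ell$ gives $\Pr[\beta>b]\le\min\{1,\,4q/(1-q)\}\le5q$.
\end{proof}

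\end{document}
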